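# A sharp local limit theorem for linear spectral statistics of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear spectral statistics of a renormalized sample covariance matrix are asymptotically normal whenever the dimension $p$ and the sample size $n$ both diverge. We sharpen this central limit theorem to a multivariate local limit theorem. If the first $d$ derivatives of the test function $f$ are nondegenerate, the Gaussian approximation of $\operatorname{tr}f(S_n)$ holds on windows of any length much larger than $(p+n)^{-d}$, and this threshold cannot be lowered. In particular, it holds on every polynomial scale when $p$ and $n$ are comparable and $f$ is not a polynomial. The entries need only four moments and may be discrete, and the population covariance matrix need not be diagonal. The rates of $p$ and $n$ are arbitrary for $d=1$, while for $d\ge2$ we assume $\log p\asymp\log n$. We apply the result to tests of covariance structure.

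**Keywords:** sample covariance matrix; linear spectral statistics; local limit theorem; discrete data; ultra-high dimension.

## 1. Introduction and motivation

Many procedures in high-dimensional statistics reduce the data to a sum over the sample eigenvalues and calibrate that sum by a normal law. The data are often discrete, as with binary responses or genotypes. The statistic is then discrete too, and the normal approximation must fail on some small scale. This paper identifies that scale.

Let $Y_n=(y_{ia})$ be a $p\times n$ matrix of independent standardized variables, let $\Gamma_n$ be a nonrandom $p\times p$ matrix, and put $\Sigma_n=\Gamma_n\Gamma_n^*$. The sample covariance matrix is $S_n^0=n^{-1}\Gamma_nY_nY_n^*\Gamma_n^*$. When $p/n$ has a finite positive limit, its empirical spectral distribution (ESD) follows the Marčenko–Pastur law [14]. Its linear spectral statistics (LSS) $\operatorname{tr}f(S_n^0)$ obey the central limit theorem (CLT) of Bai and Silverstein [2], extended to general fourth moments in [19, 16]. Later work treats $p/n\to\infty$ [7, 10], divergent spikes [13] and dependent coordinates [27].

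Yin [26] introduced the renormalized matrix
$$S_n=\frac{\Gamma_nY_nY_n^*\Gamma_n^*}{\nu\|\Sigma_n\|},\qquad \nu=(\sqrt p+\sqrt n)^2,$$
and obtained one CLT, under a fourth-moment Lindeberg condition, for the three scenarios named there:

- the *comparable* scenario, $p/n\to c\in(0,\infty)$;
- the *large $n$* scenario, $p/n\to0$;
- the *large $p$* scenario, $p/n\to\infty$.

A CLT controls intervals whose length is a fixed fraction of the standard deviation. Less is known about shorter ones. Cui, Hu, Bai and Hu [8] proved the Kolmogorov bound $O(n^{-1/2+\delta})$ in the comparable scenario, assuming ten moments and a Gaussian fourth moment. This resolves intervals longer than $n^{-1/2+\delta}$. For Wigner matrices, Bao and He [4] reach at best $n^{-1+\delta}$. Total variation bounds, convergence of densities and local limits are available for entries that are smooth functions of Gaussians [6], for $\beta$-ensembles [1], and for determinants of classical ensembles [9]. These results concern continuous models.

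We prove a local limit theorem, in the sense of Stone [23], without a density or a Cramér condition. In the comparable scenario it holds on windows of length $h_n$ as soon as $n^dh_n\to\infty$ if $f$ is a polynomial of degree $d\ge2$. If $f$ is not a polynomial, it holds for $h_n=n^{-A}$ with any fixed $A$. Under explicit nondegeneracy conditions it extends to the other two scenarios. To our knowledge, no local limit theorem at these scales was known for LSS with discrete entries.

The method comes from local limit theorems for subgraph counts. The use of decoupling follows Gilmer and Kopparty [11], Berkowitz [5], and Sah and Sawhney [21], and the Taylor expansion in Lemma 13 is due to Berkowitz. Low frequencies are handled by a second-order Poincaré argument as in Chatterjee [6], using the Rademacher calculus of [17]. The main new work is a set of two-sided estimates for high-order finite differences of an LSS. They show that resampling a random set of entries, of a density tuned to the frequency, produces the cancellation that is needed.

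Section 2 states the results and Section 3 gives an application. Section 4 contains the proofs, Section 5 the auxiliary lemmas, and Section 6 a short discussion. Detailed estimates are in the appendices.

## 2. Main results

Write
$$N=p\vee n,\qquad m=p\wedge n,\qquad \sigma=\sqrt{m/N},$$
so that $N\le\nu\le4N$ and $pn=\sigma^2N^2$. In the real case both $Y_n$ and $\Gamma_n$ are real. The first three assumptions describe the model of [26].

**(a) Variables.** For each $n$ the $y_{ia}$ are independent, with $\mathrm Ey_{ia}=0$, $\mathrm E|y_{ia}|^2=1$ and uniformly bounded fourth moments. In the complex case $\mathrm Ey_{ia}^2=0$. For every $\delta>0$,
$$\frac1{pn}\sum_{i,a}\mathrm E|y_{ia}|^4I\big(|y_{ia}|\ge\delta(pn)^{1/4}\big)\to0.$$

**(b) Population.** The ESD of $\Sigma_n/\|\Sigma_n\|$ converges weakly to a law $H$ with $\tau=\int x\,dH(x)>0$.

**(c) Asymptotic framework.** $p,n\to\infty$ in one of the three scenarios.

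Put $\mathcal S=[0,1]$ in the comparable scenario, $\mathcal S=\operatorname{supp}H\setminus\{0\}$ in the large $n$ scenario, and $\mathcal S=\{\tau\}$ in the large $p$ scenario. The remaining assumptions involve a fixed integer $d\ge1$, which determines the resolution.

**(d) Test functions.** The real measurable functions $f_{1n},\dots,f_{Mn}$ extend analytically to a fixed complex neighbourhood of $[0,1]$ and converge uniformly there to $f_1,\dots,f_M$. For every nontrivial real linear combination $g$ of the limits and every $1\le k\le d$, the derivative $g^{(k)}$ does not vanish identically on $\mathcal S$.

**(e) Growth.** If $d\ge2$, then $m\ge N^\epsilon$ for some fixed $\epsilon>0$.

**(f) Nonconstant modulus.** $\inf_{n,i,a}\mathrm E\big||y_{ia}|^2-1\big|>0$. This is not required in the comparable scenario when $d\ge2$.

By (a) we can fix $\delta_n\to0$, with $\delta_n\ge1/\log N$, such that
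$$\Omega_n=\Big\{\max_{i,a}|y_{ia}|\le\delta_n(pn)^{1/4}\Big\}$$
has probability tending to one. Let $\mathbf L_n=(\operatorname{tr}f_{1n}(S_n),\dots,\operatorname{tr}f_{Mn}(S_n))$.

### 2.1. Decay of the characteristic function

**Theorem 1.** *Assume (a)–(f), and let $\phi_n(\mathbf t)=\mathrm E(e^{i\mathbf t\cdot\mathbf L_n}\mid\Omega_n)$. There is $c>0$ such that, for all large $n$ and all $\mathbf t\in\mathbb R^M$,*
$$|\phi_n(\mathbf t)|\le e^{-c\sigma^2|\mathbf t|^2}+N^{-1/5}(1+\sigma|\mathbf t|)^3.\tag{1}$$
*Moreover, for all fixed $\beta,B>0$ and every sequence $T_n=o(N^d)$,*
$$\sup_{N^\beta/\sigma\le|\mathbf t|\le T_n}|\phi_n(\mathbf t)|=O(N^{-B}).\tag{2}$$

### 2.2. A local limit theorem for LSS

We first recall the CLT. Assume (a)–(c), with a common fourth moment and fixed analytic test functions, and suppose that the limits denoted by $s(z)$ and $t(z_1,z_2)$ in [26] exist. The main theorem of [26] gives explicit nonrandom vectors $\mathbf a_n$ and an explicit matrix $\mathcal O$ such that
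$$\mathbf U_n:=\frac{\nu}{\sqrt{pn}}(\mathbf L_n-\mathbf a_n)\xrightarrow{d}\mathcal N(0,\mathcal O).\tag{3}$$
This is the normalization used in its proof; for the comparable scenario see also [2, 19, 16]. The next theorem upgrades any convergence of the form (3), which it uses only to identify the limit. A cube of side $h$ is a translate of $[0,h)^M$.

**Theorem 2.** *Assume (a)–(f) and (3). Then $\mathcal O$ is nonsingular. Let $\varphi$ be the density of $\mathcal N(0,\mathcal O)$, and let $0<h_n\le1$ satisfy*
$$h_n\sqrt{pn}\,\nu^{d-1}\to\infty.\tag{4}$$
*Then, uniformly over cubes $Q$ of side $h_n$,*
$$\mathrm P(\mathbf U_n\in Q\mid\Omega_n)=\int_Q\varphi+o(h_n^M).\tag{5}$$
*Without conditioning, for any partition $\mathcal P_n$ of $\mathbb R^M$ into such cubes,*
$$\sum_{Q\in\mathcal P_n}\Big|\mathrm P(\mathbf U_n\in Q)-\int_Q\varphi\Big|\to0.\tag{6}$$

For $\mathbf L_n$ itself, (4) means that the windows are much longer than $\nu^{-d}$. In the three scenarios the assumptions read as follows.

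- In the comparable scenario with $d\ge2$, (d)–(f) say only that no nontrivial combination of the test functions is a polynomial of degree less than $d$. Random signs are allowed as entries.
- In the large $n$ scenario, $d=1$ reaches $h_n\gg(pn)^{-1/2}$ however slowly $p$ grows. If $p\ge n^\epsilon$, a single function such as $e^x$ or $\log(1+x)$ reaches every polynomial scale.
- The same holds in the large $p$ scenario with $p$ and $n$ exchanged. There (d) forces $M=1$, in agreement with the fact that $\mathcal O$ has rank at most one.

**Remark 3.** Condition (4) cannot be weakened in any scenario. Take $\Gamma_n=I_p$ and $f(x)=x^d$. For an integer $j\ge2$, let each entry equal $\pm j$ with probability $1/(2j^2)$ each, and $0$ otherwise. Then (a), (b), (d) and (f) hold, and $\mathbf U_n$ lies on a translated lattice of span $j^{2d}\nu^{1-d}/\sqrt{pn}$. If the sequence in (4) is bounded along a subsequence, choose $j$ so that the span is at least $2h_n$ there. Of any two adjacent cells one is then empty, so both (5) and (6) fail.

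**Remark 4.** The conditioning in (5) excludes rare large entries, which can move eigenvalues to a region where nothing is assumed about the test functions. It can be dropped whenever $\mathrm P(\Omega_n^c)=o(h_n^M)$, for instance when each moment of the entries is uniformly bounded.

## 3. Statistical application: testing for an identity covariance matrix

Consider $H_0:\Sigma_n=I_p$, with $\Gamma_n=\Sigma_n^{1/2}$. The Frobenius norm statistic and a regularized likelihood ratio statistic are
$$V=\operatorname{tr}(S_n^0-I_p)^2,\qquad V_\lambda=\operatorname{tr}S_n^0-\log\det(S_n^0+\lambda I_p),$$
where $\lambda>0$ is fixed.

**Theorem 5.** *Let the entries be i.i.d. from a fixed real law with mean zero, variance one and fourth moment $\mu_4<\infty$. Suppose that $H_0$ holds, $p/n\to c\in(0,\infty)$ and $h_n\le1$.*

1. *If $n^2h_n\to\infty$, then (5) and (6) hold for $V-p(p+\mu_4-2)/n$, with limit $\mathcal N(0,4c^2+4c^3(\mu_4-1))$. For bounded entries, $\sup_x\mathrm P(V=x)=O(n^{-2})$. This order is exact if the entries are also integers.*
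2. *If $h_n\ge n^{-A}$ for a fixed $A$, then (5) and (6) hold for the centered $V_\lambda$ and its Gaussian limit.*

Thus the normal law gives the asymptotically correct size of every rejection region built from cells of these lengths, even for binary data.

## 4. Proof of main theorems

We take $\|\Sigma_n\|=1$ and omit the subscript $n$ from matrices. The positive constants $c,C$ may change from line to line, and $\|\cdot\|_F$ is the Frobenius norm. A quantity is *negligible* if it is $O(N^{-B})$ for every $B$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x\prec y$ if $|x|\le N^\delta y$ w.o.p. for each fixed $\delta>0$.

Let $\mathcal E=[p]\times[n]$, where $[p]=\{1,\dots,p\}$, and let $\mathbf E_e$ be the matrix unit at $e\in\mathcal E$. For an array $A$ on $\mathcal E^\ell$ we use three kinds of norm.

- $|A|$ is the Euclidean norm.
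- For $J\subset[\ell]$, $|A|_J$ is the largest Euclidean norm of a slice obtained by freezing the coordinates in $J$. Thus $|A|_{[\ell]}$ is the largest modulus of an entry.
- For $I\subset[\ell]$, $A_I$ is the matrix with rows indexed by the coordinates in $I$ and columns by the others. We put $\|A\|_*=\max_{\emptyset\ne I\subsetneq[\ell]}\|A_I\|$.

For $\Phi(\xi)=\sum_S\widehat\Phi(S)\xi_S$ on $\{\pm1\}^{\mathcal E}$, where $\xi_S=\prod_{e\in S}\xi_e$, let $\Phi_j$ be the part of degree $j$. Put $D_e\Phi=(\Phi|_{\xi_e=1}-\Phi|_{\xi_e=-1})/2$, and let $D^\ell\Phi$ be the array $(D_{e_1}\cdots D_{e_\ell}\Phi)$. With $\mathrm E_\xi$ the uniform average, set
$$\Lambda_\ell=\frac1{\ell!}\mathrm E_\xi|D^\ell\Phi|^2=\sum_j\binom j\ell\|\Phi_j\|_2^2.$$
Since $\binom j\ell=\frac{\ell+1}{j-\ell}\binom j{\ell+1}$ for $j>\ell$, we have, for $L\ge\ell$,
$$\|\Phi_{\ge\ell}\|_2^2\le\Lambda_\ell,\qquad \sum_{j\le L}\binom j\ell\|\Phi_j\|_2^2\ge\Lambda_\ell-\frac{\ell+1}{L+1-\ell}\Lambda_{\ell+1}.\tag{7}$$

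### 4.1. Proof of Theorem 1

If (1) or (2) failed, it would fail along a subsequence of frequencies $\mathbf t=t\theta_n$ with $t\ge0$ and convergent unit vectors $\theta_n$. For (1), let $c$ tend to zero along this subsequence. It therefore suffices to treat one sequence
$$g_n=\sum_j\theta_{nj}f_{jn}\to g,$$
with constants that may depend on it. We distinguish *Case A*, the comparable scenario with $g''\not\equiv0$, from *Case B*, which covers everything else. Assumption (f) is in force in Case B, because an affine $g$ forces $d=1$.

Call $k$ *admissible* if $2\le k\le d$, or if $k=2$ in Case A. For admissible $k$ we have $g^{(k)}\not\equiv0$ on $\mathcal S$, and $m\ge N^\epsilon$ for some $\epsilon\in(0,1/2]$.

The proof has four steps.

- **Step 1** reduces the problem to a function of independent signs.
- **Step 2** estimates its finite differences.
- **Step 3** proves (1).
- **Step 4** proves (2).

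#### 4.1.1. Truncation and resampling

Unless stated otherwise, we work under $\mathrm P(\cdot\mid\Omega_n)$. The entries remain independent with bounded fourth moments, and their second moments change by $o(1)$ uniformly. Their means are $O(\delta_n^{-3}(pn)^{-3/4})$, so $\|\mathrm EY\|\to0$.

Fix $\epsilon_1>0$ so that the contour $\mathcal C=\{z:\operatorname{dist}(z,[0,1])=3\epsilon_1\}$ and its interior lie in the neighbourhood of (d). For a large constant $C_0$, the event
$$\Xi=\Big\{\|Y\|^2\le(1+\epsilon_1)\nu,\quad\sum_e|y_e|^3\le C_0pn\Big\}$$
holds w.o.p. The second bound follows from Lemma 10, as $|y_e|^3\le(pn)^{3/4}$. For the first, pad $Y-\mathrm EY$ with independent signs to size $(p\vee\lceil\delta n\rceil)\times(n\vee\lceil\delta p\rceil)$, with $\delta$ small and fixed, and apply Lemma 8.

We may thus set $g_n=0$ on $(1+3\epsilon_1,\infty)$ at negligible cost. Then $F(Y)=\operatorname{tr}g_n(S)$ satisfies $|F|\le Cp$.

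Let $Y'$ be an independent copy of $Y$, let $R$ be a large constant, and put
$$b_e=(y_e'-y_e)\,I(|y_e|\vee|y_e'|\le R).$$
Let $\eta_e$ be independent Bernoulli variables with mean $\rho$, independent of $(Y,Y')$. Define
$$\Phi(\xi)=F\Big(Y+\sum_e\eta_eb_e\frac{1-\xi_e}2\mathbf E_e\Big).$$
For distinct $e_1,\dots,e_\ell$, define
$$\Delta^\ell(e_1,\dots,e_\ell)=\sum_{J\subset[\ell]}(-1)^{\ell-|J|}F\Big(Y+\sum_{j\in J}b_{e_j}\mathbf E_{e_j}\Big),$$
and put $\Delta^\ell=0$ when two coordinates coincide. For any array $A$, let $A^\eta$ be its entrywise product with $\eta_{e_1}\cdots\eta_{e_\ell}$.

Fix $\xi$, and exchange $y_e$ with $y_e'$ wherever $\eta_e=1$, $\xi_e=-1$ and $|y_e|\vee|y'_e|\le R$. This preserves the law of $(Y,Y',\eta)$. Hence
$$\phi_n(t\theta_n)=\mathrm E\,\mathrm E_\xi e^{it\Phi}.\tag{8}$$
For the same reason, $2^\ell D^\ell\Phi(\xi)$ has the law of $(\Delta^\ell)^\eta$ up to the signs $\prod_j(-\xi_{e_j})$, which affect none of our norms.

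Suppose a bound holds w.o.p. for $(\Delta^\ell)^\eta$. By Fubini's theorem and Markov's inequality, for each $B$ it then holds w.o.p. for $2^\ell D^\ell\Phi(\xi)$ outside a set of $\xi$ of measure $N^{-B}$. Since $|\Phi|\le Cp$, this set can be ignored in moments with respect to $\xi$. We use this transfer without further comment.

#### 4.1.2. Size of the finite differences

The next two lemmas contain the random matrix estimates. They are proved in Appendix A.

**Lemma 6.** *On $\Xi$, for each fixed $\ell\ge2$ and $\emptyset\ne J\subsetneq[\ell]$,*
$$|\Delta^\ell|^2\le C\sigma^\ell,\qquad |\Delta^\ell|_J^2\le Cm^{-1/2}\sigma^{\ell-|J|}N^{-|J|},\qquad|\Delta^\ell|^2_{[\ell]}\le CN^{-\ell},$$
*and $\|\Delta^\ell\|_*^2\le Cm^{-1/2}\sigma^\ell$. Moreover,*
$$|\Delta^1|^2\le C\sigma^2,\qquad|\Delta^2|_{\{1\}}^2\le CN^{-2},\qquad\|\Delta^2\|_*^2\le C\sigma^2N^{-1/2}.$$

**Lemma 7.** *If $R$ is large enough, the following hold.*

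1. *For admissible $k$, w.o.p. $|\Delta^{2k}|^2\ge c\sigma^{2k}$.*
2. *In Case B, w.o.p. at least $cpn$ indices $e$ satisfy $c/N\le|\Delta^1(e)|\le C/N$.*
3. *In both cases, $\mathrm E\max_e|\Delta^1(e)|\le C\sigma N^{-1/4}$.*

#### 4.1.3. Low frequencies

Take $\rho=1$. Let $\ell=4$ in Case A, where $\sigma\asymp1$, and $\ell=1$ in Case B. Lemmas 6 and 7 give $\Lambda_\ell\ge c\sigma^2$ and $\Lambda_{\ell+1}\le C\sigma^2$ w.o.p. By (7) with a large constant $L$,
$$v:=\operatorname{Var}_\xi\Phi\ge c\sigma^2\quad\text{w.o.p.}$$

Let $P_s$, $0\le s\le1$, be the Markov operator with $P_s\xi_S=s^{|S|}\xi_S$. Put
$$u_e=\int_0^1P_sD_e\Phi\,ds,\qquad\Theta=\sum_eu_eD_e\Phi.$$
Then $u_e$ does not depend on $\xi_e$, $\Phi-\mathrm E_\xi\Phi=\sum_e\xi_eu_e$, and $\mathrm E_\xi\Theta=v$. Also $Du=\int_0^1sP_sD^2\Phi\,ds$. By Jensen's inequality, the moments of any norm of $u$ or $Du$ are at most those of $D\Phi$ or $D^2\Phi$, respectively.

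The product rule $D_e(UV)=UD_eV+VD_eU-2\xi_eD_eU\,D_eV$ gives
$$|D\Theta|\le\|D^2\Phi\|_*|u|+\|Du\|_*|D\Phi|+2\|D^2\Phi\|_*|Du|.$$
By Lemmas 6 and 11, $\operatorname{Var}_\xi\Theta\le C\sigma^4N^{-1/2}$ w.o.p.

Put $\bar\Phi=\Phi-\mathrm E_\xi\Phi$ and $\psi(t)=\mathrm E_\xi e^{it\bar\Phi}$. Then
$$\psi'(t)=i\sum_e\mathrm E_\xi\big[u_eD_ee^{it\bar\Phi}\big],\qquad\big|D_ee^{it\bar\Phi}-it(D_e\Phi)e^{it\bar\Phi}\big|\le t^2(D_e\Phi)^2.$$
Hölder's inequality yields
$$|\psi'(t)+tv\psi(t)|\le t(\operatorname{Var}_\xi\Theta)^{1/2}+t^2\,\mathrm E_\xi\sum_e|D_e\Phi|^3.$$
By Lemmas 6 and 7(3), $\mathrm E\,\mathrm E_\xi\sum_e|D_e\Phi|^3\le C\sigma^3N^{-1/4}$. Integrating the differential inequality and using (8), we obtain
$$|\phi_n(t\theta_n)|\le e^{-c\sigma^2t^2}+CN^{-1/4}(1+\sigma t)^3.$$
This proves (1).

#### 4.1.4. High frequencies

Let $N^\beta/\sigma\le t\le T_n$. We may assume $\beta\le1/2$, and $\beta\le\epsilon$ if an admissible order exists. Among $1$ and the admissible orders, let $k$ be the largest with
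$$t\ge N^{\beta/2}\sigma^{-k}.$$
Along a subsequence $k$ is constant, and in Case A we have $k\ge2$.

Furthermore $t=o(N^k)$. This is clear if $k\ge d$. Otherwise $k+1$ is admissible, and
$$t<N^{\beta/2}\sigma^{-k-1}\le N^{k+\beta/2}/m=o(N^k).$$

Put $\gamma=\beta/(40k)$ and choose
$$\rho=\frac{N^{4\gamma}}{t^2\sigma^2}\quad\text{if }k=1,\qquad\rho=\frac1\sigma\Big(\frac{N^{2\gamma}}t\Big)^{1/k}\quad\text{if }k\ge2.$$
In both cases $N^{-2}\le\rho\le N^{-18\gamma}$. Lemma 6 and Lemma 12, applied conditionally on $(Y,Y')$, give
$$\Lambda_\ell\prec(\rho\sigma+N^{-1})^\ell,\qquad\ell\ge2.\tag{9}$$
Given $B$, we can therefore fix $L>2k$ such that $\|t\Phi_{>L}\|_2\le N^{-B}$ w.o.p. Put $\Psi=t\Phi_{\le L}$. By (8), it remains to show that $\mathrm E_\xi e^{i\Psi}$ is negligible w.o.p.

**The order $k=1$.** We are in Case B, and $\rho pn=N^{4\gamma}N^2/t^2\ge N^{4\gamma}$. Lemmas 6 and 12 give
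$$t^2\Lambda_2\prec t^2(\rho^2\sigma^2+N^{-2})\le2.$$
Let $\iota_e=\mathrm E_\xi(D_e\Phi-\widehat\Phi(\{e\}))^2$. Then $\sum_e\iota_e\le2\Lambda_2\prec t^{-2}$.

By Lemmas 7(2) and 10, w.o.p. most $\xi$ have at least $c\rho pn$ indices with $|D_e\Phi(\xi)|\asymp1/N$. Choose one such $\xi$ for which also
$$\sum_e\big(D_e\Phi(\xi)-\widehat\Phi(\{e\})\big)^2\le4\Lambda_2.$$
For any fixed $c'>0$, the number of summands exceeding $c'/N^2$ is $\prec N^2/t^2=N^{-4\gamma}\rho pn$. Hence at least $c\rho pn$ indices satisfy $|\widehat\Phi(\{e\})|\asymp1/N$.

Let $\mathcal E'$ consist of the fraction $N^{-2\gamma}$ of these indices, rounded up, with the smallest $\iota_e$. Let $\Psi_1$ collect the monomials of $\Psi$ of degree at least two that meet $\mathcal E'$. Since $t=o(N)$, w.o.p.
$$\|\Psi_1\|_2^2\le t^2\sum_{e\in\mathcal E'}\iota_e\le N^{-\gamma},\qquad\sum_{e\in\mathcal E'}\sin^2\big(t\widehat\Phi(\{e\})\big)\ge cN^{2\gamma}.$$
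Lemma 13 applies.

**The orders $k\ge2$.** Put $K=2k$ and $\kappa=\rho\sigma$. Then
$$N^{-1}\le\kappa\le N^{-18\gamma},\qquad t^2\kappa^K=N^{4\gamma},\qquad m^{-1/2}\le N^{-40\gamma}.$$
By (9), $t^2\Lambda_{K+1}\prec N^{-14\gamma}$.

Apply Lemma 12 to $\Delta^K$ with $\delta=\gamma$ and $\omega=N^k/t\to\infty$. Lemma 6 bounds its parameter $\mu$ by $Cm^{-1/2}\kappa^K$. Together with Lemma 7(1), this gives w.o.p.
$$t^2\Lambda_K\ge cN^{4\gamma},\qquad t^2\,\mathrm E_\xi\|D^K\Phi\|_*^2\le CN^{5\gamma}m^{-1/2}+C/\omega\to0.$$
The coefficient array of $\Psi_K$ is $A=t\,\mathrm E_\xi D^K\Phi$. By (7) and convexity, w.o.p.
$$|A|^2\ge N^{3\gamma},\qquad\|A\|_*=o(1),\qquad\|\Psi_{>K}\|_2^2\le N^{-2\gamma}.$$
Lemma 14 applies, and (2) follows. ∎

### 4.2. Proof of Theorem 2

Let $\chi_n$ be the characteristic function of $\mathbf U_n$ given $\Omega_n$. By (3), it converges pointwise to $\chi(\mathbf s)=e^{-\mathbf s^\top\mathcal O\mathbf s/2}$. The frequency $\mathbf t=\nu\mathbf s/\sqrt{pn}$ satisfies $|\mathbf s|\le\sigma|\mathbf t|\le4|\mathbf s|$. Thus (1) gives $\chi(\mathbf s)\le e^{-c|\mathbf s|^2}$, and $\mathcal O$ is nonsingular.

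Take $\beta=1/(6M+18)$. The last term of (1) has integral $o(1)$ over $|\mathbf s|\le N^\beta$. By (4), the bound (2) covers $N^\beta\le|\mathbf s|\le C/h_n$ for every fixed $C$. Bounded convergence on compact sets now gives
$$\int_{|\mathbf s|\le C/h_n}|\chi_n-\chi|\,d\mathbf s\to0.\tag{10}$$

For $0<\delta<1$, Selberg's functions [25] are integrable functions $u^-\le I_{[0,1)}\le u^+$ with compactly supported Fourier transforms and $\int(u^+-u^-)\le\delta$. Set
$$\psi^+(x)=\prod_ju^+(x_j),\qquad\psi^-(x)=\psi^+(x)-\sum_j(u^+-u^-)(x_j)\prod_{l\ne j}u^+(x_l).$$
Then $\psi^-\le I_{[0,1)^M}\le\psi^+$ and $\int(\psi^+-\psi^-)\le C\delta$.

By Fourier inversion and (10), the conditional expectation of $\psi^\pm((\mathbf U_n-x)/h_n)$ differs from its Gaussian counterpart by $o(h_n^M)$, uniformly in $x$. The two Gaussian expectations differ by at most $C\delta h_n^M$. Letting $n\to\infty$ and then $\delta\to0$ proves (5).

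A fixed ball meets $O(h_n^{-M})$ cubes of $\mathcal P_n$. Sum (5) over these cubes and use tightness for the others. Removing the conditioning changes the sum by at most $2\mathrm P(\Omega_n^c)$, which proves (6). ∎

### 4.3. Proof of Theorem 5

Both statistics equal $(\nu/\sqrt{pn})\operatorname{tr}f_{1n}(S_n)$ with $f_{1n}(x)=(\sqrt{pn}/\nu)f^0(\nu x/n)$. Here $f^0(x)=(x-1)^2$ or $f^0(x)=x-\log(x+\lambda)$. Assumption (d) holds with $d=2$ in the first case and with every $d$ in the second.

The convergence (3) is the CLT of [19]. The mean of $V$ is computed entrywise, and its limiting variance follows from the covariances of $\operatorname{tr}S_n$ and $\operatorname{tr}S_n^2$ in [26, Appendix B]. Theorem 2 gives the local limits.

For bounded entries, $\Omega_n$ is eventually certain. Put $\pi_n=\sup_x\mathrm P(V=x)$. If $n^2\pi_n\to\infty$ along a subsequence, then (5) with $h_n=\sqrt{\pi_n}/n$ gives $\pi_n=O(h_n)$, a contradiction. For integer entries, $n^2V\in\mathbb Z$, so tightness gives $\pi_n\ge cn^{-2}$. ∎

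## 5. Auxiliary lemmas

The first four lemmas are known.

**Lemma 8** ([3, Theorem 5.9]). *Let $p/n\to c\in(0,\infty)$ and $\delta_n'\to0$. Let a $p\times n$ matrix have independent centered entries $x$ whose variances tend to one uniformly. Suppose $|x|\le\delta_n'\sqrt n$ and $\mathrm E|x|^q\le C(\delta_n'\sqrt n)^{q-3}$ for all $q\ge3$. Then, for each $\delta>0$, its squared spectral norm is at most $(1+\delta)\nu$ w.o.p.*

**Lemma 9** (McDiarmid [15]). *If a function $W$ of $q$ independent variables changes by at most $a$ when one variable is changed, then $\mathrm P(|W-\mathrm EW|\ge x)\le2e^{-2x^2/(qa^2)}$.*

**Lemma 10** (Chernoff bounds; [24, Theorem 1.1]). *Let $W$ be a sum of independent nonnegative definite $q\times q$ matrices of norm at most $a$. Then $\mathrm P(\|W\|\ge x)\le q(e\|\mathrm EW\|/x)^{x/a}$. If $q=1$, also $\mathrm P(W\le\mathrm EW/2)\le e^{-\mathrm EW/(8a)}$.*

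**Lemma 11** (Poincaré inequality and hypercontractivity; [18]). *A real function $\Psi$ of independent uniform signs satisfies $\operatorname{Var}\Psi\le\mathrm E|D\Psi|^2$. If its degree is at most $L$, then $\|\Psi\|_q\le(q-1)^{L/2}\|\Psi\|_2$ for $q\ge2$. In particular, $\Psi\prec\|\Psi\|_2$ when $L$ is fixed.*

The next three lemmas are proved in Appendix B. The first is in the spirit of [12, 20], and the other two adapt the method of [5]. Their estimates are uniform over the arrays and polynomials concerned.

**Lemma 12.** *Let $A$ be a nonrandom real array on $\mathcal E^\ell$, $\ell\ge2$, that vanishes when two coordinates coincide. Let $N^{-2}\le\rho\le1$ and*
$$\mu=\max_{\emptyset\ne J\subsetneq[\ell]}\rho^{\ell-|J|}|A|_J^2.$$
*For fixed $\delta>0$ and any $\omega\to\infty$, w.o.p. and for all $I\subset[\ell]$,*
$$\|(A^\eta)_I\|^2\le N^\delta(\rho^\ell\|A_I\|^2+\mu)+\omega|A|_{[\ell]}^2,$$
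$$|A^\eta|^2\ge(2\ell)^{-\ell}\rho^\ell|A|^2-N^\delta(\mu+|A|^2_{[\ell]}).$$
*Here $\|A_\emptyset\|=|A|$.*

**Lemma 13.** *Fix $L$ and $\gamma>0$. Let $\Psi=\Psi_0+\sum_{e\in\mathcal E'}v_e\xi_e+\Psi_1$, where all terms are real functions of at most $2N^2$ independent uniform signs. Suppose that $\Psi_0$ and the $v_e$ do not involve the signs in $\mathcal E'$, that $\deg\Psi_1\le L$ and $\|\Psi_1\|_2^2\le N^{-\gamma}$, and that $\sum_e\sin^2v_e\ge N^\gamma$ w.o.p. Then $\mathrm Ee^{i\Psi}$ is negligible.*

**Lemma 14.** *Fix $L\ge K\ge2$ and $\gamma>0$, and let $\epsilon_N\to0$. Let $\Psi$ be a real polynomial of degree at most $L$ on $\{\pm1\}^{\mathcal E}$, and put $A=\mathrm E_\xi D^K\Psi$. If*
$$|A|^2\ge N^{3\gamma},\qquad\|A\|_*\le\epsilon_N,\qquad\|\Psi_{>K}\|_2^2\le N^{-2\gamma},$$
*then $\mathrm E_\xi e^{i\Psi}$ is negligible.*

## 6. Concluding discussion

The Gaussian limit of an LSS remains accurate far below the scale given by known Berry–Esseen bounds. Each additional nondegenerate derivative of the test function improves the resolution by a factor of order $p+n$, and integer data show that this is exact.

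Two limitations remain. For $d\ge2$ we assume that $p\wedge n$ is at least a small power of $p\vee n$, and we do not know whether this is necessary. We also give no rate in (5) or (6), since the limit is identified through the qualitative statement (3).

## Appendix A. Details in the proof of Theorem 1

### A.1. Proof of Lemma 6

Put $X=\nu^{-1/2}\Gamma Y$, $G=(XX^*-z)^{-1}$ and
$$\mathcal G=\begin{pmatrix}\Gamma^*G\Gamma&\Gamma^*GX\\X^*G\Gamma&X^*GX-I_n\end{pmatrix},\qquad\mathcal Z_e=\begin{pmatrix}0&b_e\mathbf E_e\\\bar b_e\mathbf E_e^*&0\end{pmatrix}.$$
These matrices are indexed by the disjoint union of $[p]$ and $[n]$. On $\Xi$ we have $\|\mathcal G\|\le C$ for $z\in\mathcal C$. After a bounded number of bounded changes to $Y$, the spectrum of $S$ stays in $[0,1+2\epsilon_1]$.

The matrix $\begin{pmatrix}-zI_p&X\\X^*&-I_n\end{pmatrix}$ has determinant $(-1)^n\det(S-z)$. Multiplying its inverse by $\operatorname{diag}(\Gamma^*,I_n)$ on the left and $\operatorname{diag}(\Gamma,I_n)$ on the right gives $\mathcal G$. Hence adding $\sum_{j\in J}b_{e_j}\mathbf E_{e_j}$ to $Y$ multiplies $\det(S-z)$ by
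$$\det\Big(I+\nu^{-1/2}\mathcal G\sum_{j\in J}\mathcal Z_{e_j}\Big).$$
Apply Cauchy's formula, integrate by parts and expand the logarithm. Inclusion–exclusion then gives, for distinct $e_j=(i_j,a_j)$,
$$\Delta^\ell=\sum_{r\ge\ell}\frac{(-1)^r}{2\pi i\,r\nu^{r/2}}\sum_{u:[r]\to[\ell]\text{ onto}}\oint_{\mathcal C}g_n'(z)\operatorname{tr}\big(\mathcal G\mathcal Z_{e_{u(1)}}\cdots\mathcal G\mathcal Z_{e_{u(r)}}\big)\,dz.\tag{11}$$

For each $r$, the traces expand into at most $(2\ell)^r$ *terms*. A term is $\nu^{-r/2}$ times a product of $r$ amplitudes $b_e$ or $\bar b_e$ and $r$ entries of $\mathcal G$. By Minkowski's inequality, we may estimate each term for fixed $z$.

Represent a term by a multigraph on the $2\ell$ formal vertices $i_1,a_1,\dots,i_\ell,a_\ell$, with one edge for each entry of $\mathcal G$. Both vertices with label $j$ have degree $r_j=|u^{-1}(j)|$. Give them the weights $w(i_j)=p$ and $w(a_j)=n$.

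**Euclidean norms and slices.** Freeze the labels in $J$, and sum the squared modulus of the term over all other indices. The result is at most
$$C^rN^{-r}\prod_{\mathcal K}\min_{x\in\mathcal K}w(x),\tag{12}$$
where $\mathcal K$ runs over the components without a frozen vertex. To see this, keep a spanning tree in each component, rooted at a frozen vertex if there is one and otherwise at a vertex of least weight. Bound the other edges by $C$. Then sum from the leaves, using that the rows and columns of $\mathcal G$ have bounded norm.

Charge an unfrozen vertex $w(x)^{1/2}$ if its degree is one, and $w(x)$ otherwise. A component with a single vertex contains a loop, and in any larger component $\min w\le\prod w^{1/2}$. So the product in (12) is at most the product of the charges.

After including the factor $N^{-r_j}$, an unfrozen label contributes $\sigma$ if $r_j=1$, and $\sigma^2N^{2-r_j}$ otherwise. A frozen label contributes $N^{-r_j}$. Thus (12) is at most
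$$C^r\sigma^{\ell-|J|}N^{-|J|}N^{-(r-2\ell)_+}.$$
The last factor makes the sum over all terms converge.

If $\emptyset\ne J\subsetneq[\ell]$, some edge joins a frozen vertex to an unfrozen one. The charge of the latter is unnecessary, which gains a factor $m^{-1/2}$. This proves the first three bounds.

For $\ell=r=1$, (12) is $Cm/N$, so $|\Delta^1|^2\le C\sigma^2$. Now let $\ell=2$ and $J=\{1\}$. If $r_2=1$, both unfrozen vertices are joined to frozen ones, and (12) is $C^rN^{-r}$. Otherwise $r\ge3$ and (12) is at most $C^rN^{1-r}$. Hence $|\Delta^2|_{\{1\}}^2\le CN^{-2}$.

**The leading array.** Let $J=\emptyset$ and $r>\ell\ge2$. Some repeated label has a vertex in a component of size at least two. That vertex needs only the charge $w^{1/2}$, and its label contributes $\sigma^2$ rather than $\sigma$. The bound therefore improves by $\sigma m^{-1/2}=N^{-1/2}$.

Let $\mathcal T^\ell$ be the part $r=\ell$ of (11), defined for all tuples, and let $\mathcal T^\ell_{\ne}$ be its restriction to distinct coordinates. Then
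$$|\Delta^\ell-\mathcal T_{\ne}^\ell|^2\le C\sigma^\ell N^{-1/2}\quad(\ell\ge2),\qquad|\mathcal T^\ell-\mathcal T^\ell_{\ne}|^2\le C\sigma^\ell m^{-1/2}\quad(\ell\ge3).\tag{13}$$
The second bound holds because identifying two coordinates produces terms with $\ell-1$ labels and $r=\ell$.

**Spectral norms.** When $r=\ell$, the graph is a perfect matching. Up to bounded diagonal factors, the matrix of a term associated with $I$ is $\nu^{-\ell/2}$ times a Kronecker product over the edges.

An edge $xy$ within $I$ or within $I^c$ gives a vector of squared norm at most $C(w(x)w(y))^{1/2}$. An edge between $I$ and $I^c$ gives a matrix of bounded norm. At least one edge is of the second kind, so $\|\mathcal T^\ell\|_*^2\le C\sigma^\ell/m$.

For $\ell=2$ both edges are of the second kind, and $\|\mathcal T^2_{\ne}\|_*\le2\|\mathcal T^2\|_*\le C/N$. Together with (13), this completes the proof. ∎

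### A.2. From positive to overwhelming probability

Let $\mathcal A$ be a set of configurations $(Y,Y')$ of probability at least $c$. Apply Lemma 9 to the Hamming distance from $\mathcal A\cap\Xi$, regarded as a function of the $pn$ pairs $(y_e,y_e')$. This distance vanishes with probability at least $c/2$, so its mean is $O(\sqrt{pn})$.

Thus w.o.p. some $(\tilde Y,\tilde Y')\in\mathcal A\cap\Xi$ differs from $(Y,Y')$ in at most $(pn)^{2/3}$ positions. Hölder's inequality and the cubic bound in $\Xi$ give
$$\|Y-\tilde Y\|_F^2\le C(pn)^{8/9}=o(pn).\tag{14}$$

Let $\mathbf B=XX^*$ if $p\le n$, and $\mathbf B=X^*X$ otherwise. Then (14) implies $\|\mathbf B-\tilde{\mathbf B}\|_F^2=o(m)$. We record two consequences.

First, put $\mathbf B_0=\Sigma$ in the large $n$ scenario and $\mathbf B_0=\tau I_n$ in the large $p$ scenario. Before conditioning, the fourth-moment bound gives $\mathrm E\|\mathbf B-\mathrm E\mathbf B\|_F^2\le Cm^2/N=o(m)$, and $\|\mathrm E\mathbf B-\mathbf B_0\|\to0$. By Markov's inequality and (14),
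$$\|\mathbf B-\mathbf B_0\|_F^2=o(m)\quad\text{w.o.p.}\tag{15}$$

Second, in the comparable scenario the ESD of $S$ converges in probability to a rescaled generalized Marčenko–Pastur law $F_\infty$ [3, Chapter 4]. This law has positive mean and a density on $(0,\infty)$ [22], so its support in $(0,1]$ is infinite. By (14) and the Hoffman–Wielandt inequality, the Lévy distance between the ESD and $F_\infty$ is $o(1)$ w.o.p. By (15), this last statement also holds in the large $n$ scenario with $F_\infty=H$.

### A.3. Proof of Lemma 7(1)

Let $K=2k$. Regard $\mathcal T^K$ as a form in $K$ separate amplitudes, and let $\mathcal W$ be the array of coefficients of $b_{e_1}\bar b_{e_2}\cdots b_{e_{K-1}}\bar b_{e_K}$. In the real case the bars are dropped and all terms contribute. The array $\mathcal W$ depends on neither $Y'$ nor $R$.

**Pairing with a test array.** For matrices $M_1,M_2$ of bounded norm and sizes $p,n$, put
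$$\mathcal Q=(M_2)_{a_2a_1}(M_1)_{i_3i_2}\cdots(M_2)_{a_Ka_{K-1}}(M_1)_{i_1i_K}.$$
Then $|\mathcal Q|^2\le C(pn)^k$. The matching of a term of $\mathcal W$ and the matching of $\mathcal Q$ together form even cycles. Summing over the indices of one cycle gives the trace of a product of bounded matrices, of modulus at most $C\min w$. Unless the matchings coincide, some cycle has at least four vertices, and the term contributes $O(\nu^{-k}(pn)^k/m)$.

The matchings coincide for the $K$ cyclic rotations of
$$\mathcal G_{a_1a_2}\mathcal G_{i_2i_3}\cdots\mathcal G_{a_{K-1}a_K}\mathcal G_{i_Ki_1}.$$
In the real case they also coincide for the reversals, which contribute equally because $\mathcal G^\top=\mathcal G$. With $c_0=2$ in the real case and $c_0=1$ in the complex case, we obtain
$$\frac{\nu^k}{(pn)^k}\sum_{\mathcal E^K}\mathcal W\mathcal Q=\frac{c_0}{2\pi i}\oint_{\mathcal C}g_n'(z)\zeta(z)^k\,dz+O(m^{-1}).\tag{16}$$
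Here
$$\zeta(z)=\frac1p\operatorname{tr}(\Gamma^*G\Gamma M_1)\cdot\frac zn\operatorname{tr}\big((X^*X-z)^{-1}M_2\big).$$

**Choice of $M_1$ and $M_2$.** By Section A.2, the limits below hold w.o.p., uniformly on $\mathcal C$.

In the large $p$ scenario take identity matrices. Since $G+z^{-1}I_p$ has rank at most $n$, (15) gives $\zeta\to\tau/(z-\tau)$. The right side of (16) tends to $c_0\tau^kg^{(k)}(\tau)/(k-1)!\ne0$.

In the other scenarios, fix $x_0>0$ in the support of $F_\infty$. Take a continuous $\psi\ge0$, supported near $x_0$, with $\int x\psi\,dF_\infty=1$. For $M_1=\nu^{-1}Y\psi(X^*X)Y^*$, the first factor of $\zeta$ is
$$\frac1p\operatorname{tr}\big(GS\psi(S)\big)\to\int\frac{x\psi(x)}{x-z}\,dF_\infty(x).$$
This limit is as close as we wish to $1/(x_0-z)$ if the support of $\psi$ is small.

In the large $n$ scenario take $M_2=I_n$, so that the second factor of $\zeta$ tends to $-1$. The limit of (16) is then arbitrarily close to $c_0g^{(k)}(x_0)/(k-1)!$, which is nonzero for a suitable $x_0$.

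In the comparable scenario take $M_2=(n/p)X^*X\psi(X^*X)$. Then $\zeta$ is close to $z/(z-x_0)^2$, and the limit of (16) is arbitrarily close to
$$c_0\,(x^kg')^{(2k-1)}(x_0)/(2k-1)!.$$
Suppose this vanished for all of the infinitely many possible $x_0$. By analyticity, $x^kg'$ would be a polynomial of degree at most $2k-2$. Since $g'$ is analytic at zero, this would force $g^{(k)}\equiv0$, contrary to admissibility.

In every scenario, the Cauchy–Schwarz inequality now gives $|\mathcal W|^2\ge c\sigma^K$ w.o.p., with $c$ independent of $R$.

**Restoring the amplitudes.** Freeze one label in a term with $r=K$. There remain $K-2$ edges without a frozen vertex. Only $K-1$ unfrozen vertices belong to the longer side of $Y$, so at most $k-1$ of these edges join two such vertices. By (12),
$$|\mathcal W|_{\{j\}}^2\le CN^{-K}(Nm)^{k-1}=C\sigma^K/(pn),\tag{17}$$
with $C$ independent of $R$. The same bound holds for $\mathcal T^K$ with a constant depending on $R$.

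On $\Xi$, at most $C_0R^{-3}pn$ entries exceed $R$ in modulus. The second estimate of (13) also applies to $\mathcal W$. Hence, for large $R$, at least half of $|\mathcal W|^2$ is carried by distinct tuples with all $|y_{e_j}|\le R$.

Given $Y$, the amplitudes of such a tuple are independent. Viewed as a vector in $\mathbb R$ or $\mathbb R^2$, each has second-moment matrix at least $I/4$ when $R$ and $n$ are large. Indeed, the covariance matrix of $y_e'$ is $I+o(1)$ or $I/2+o(1)$, and its fourth moment is bounded. Taking tensor products gives
$$\mathrm E\big[\mathcal T^K(e_1,\dots,e_K)^2\mid Y\big]\ge c\,|\mathcal W(e_1,\dots,e_K)|^2.$$
Thus $\mathrm E(|\mathcal T_{\ne}^K|^2\mid Y)\ge c\sigma^K$.

By (17), changing one $y_e'$ changes $|\mathcal T^K_{\ne}|^2$ by at most $C\sigma^K/(pn)$. Lemma 9 and (13) finish the proof. ∎

### A.4. Proof of Lemma 7(2) and (3)

Put $\mathbf T=\Gamma^*\Gamma$. For $e=(i,a)$, let $W_e$ be the change in $\mathbf B$ caused by adding $b_e\mathbf E_e$ to $Y$. With $\mathbf e_i,\mathbf e_a$ the coordinate vectors,
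$$\nu W_e=\begin{cases}\Gamma\big(b_e\mathbf e_ix_e^*+\bar b_ex_e\mathbf e_i^*+|b_e|^2\mathbf e_i\mathbf e_i^*\big)\Gamma^*,&x_e=Y\mathbf e_a,\quad p\le n,\\ \bar b_e\mathbf e_ax_e^*+b_ex_e\mathbf e_a^*+|b_e|^2\mathbf T_{ii}\mathbf e_a\mathbf e_a^*,&x_e=Y^*\mathbf T\mathbf e_i,\quad p>n.\end{cases}$$
This matrix has rank at most two. Hence, on $\Xi$,
$$|\Delta^1(e)|\le C\|W_e\|_F\le CN^{-1}(1+|x_e|).$$
There are at most $N$ different vectors $x_e$, and $\mathrm E|x_e|^4\le Cm^2$. Thus $\mathrm E\max_e|x_e|\le CN^{1/4}m^{1/2}$, which proves part 3.

Now assume Case B. In the large $n$ scenario put $\mathbf D_0=g'(\Sigma)$ and $\mathbf Q=\Gamma^*g'(\Sigma)\Gamma$. Otherwise put $\mathbf D_0=g'(\tau)I_m$ and $\mathbf Q=g'(\tau)\mathbf T$. By (b) and (d),
$$\|\mathbf Q\|\le C,\qquad\|\mathbf Q\|_F^2\ge cp.$$
A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. Therefore $\mathbf D=g_n'(\mathbf B)-\mathbf D_0$ satisfies $\|\mathbf D\|_F^2=o(m)$ w.o.p. This follows from (15), or from the uniform convergence of $g_n'$ when $g$ is affine.

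In Case B we have $\sigma^2\sup_{[0,1+2\epsilon_1]}|g_n''|\to0$. Taylor's formula and $\sum_e|x_e|^2\le Cmpn$ give
$$\sum_e\nu\big|\Delta^1(e)-\operatorname{tr}(g_n'(\mathbf B)W_e)\big|\le C\sigma^2pn\sup_{[0,1+2\epsilon_1]}|g_n''|=o(pn).$$
The formula for $W_e$ also gives $\sum_e|\nu\operatorname{tr}(\mathbf DW_e)|^2\le CN\|\mathbf D\|_F^2=o(pn)$. Hence w.o.p.
$$\sum_e|\nu\Delta^1(e)-q_e|=o(pn),\tag{18}$$
where
$$q_e=\nu\operatorname{tr}(\mathbf D_0W_e)=2\operatorname{Re}\Big(\bar b_e\sum_{j\ne i}\mathbf Q_{ij}y_{ja}\Big)+\mathbf Q_{ii}\big(|y_e+b_e|^2-|y_e|^2\big).$$

Consider first the unconditioned law. The inner sum is centered and independent of $(y_e,y_e')$. For large $R$, assumptions (a) and (f) give
$$\mathrm Eq_e^2\ge c\sum_j|\mathbf Q_{ij}|^2,\qquad\mathrm Eq_e^4\le C.$$
A positive fraction of the rows of $\mathbf Q$ have norm bounded below. By the Paley–Zygmund inequality, $Z=\sum_e(|q_e|\wedge1)$ has mean at least $cpn$. Since $Z\le pn$, the event $\{Z\ge cpn/2\}$ has probability bounded below. This remains true after both $Y$ and $Y'$ are conditioned on $\Omega_n$.

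Apply Section A.2 to this event. The values of $Z$ at $(Y,Y')$ and $(\tilde Y,\tilde Y')$ differ by at most
$$(pn)^{2/3}+C\sqrt{pn}\,\|Y-\tilde Y\|_F=o(pn).$$
So $Z\ge cpn$ w.o.p. By (18), a positive fraction of the $|\Delta^1(e)|$ are at least $c/N$. Since $|\Delta^1|^2\le Cpn/N^2$, at least half of these are at most $C'/N$ for a large constant $C'$. ∎

## Appendix B. Proofs of Lemmas 12–14

### B.1. Proof of Lemma 12

First suppose that the $\ell$ coordinates are sampled by independent copies $\eta^1,\dots,\eta^\ell$ of $\eta$. Let $A^{(j)}$ be the array after the first $j$ coordinates have been sampled. Transposing if necessary, assume $j\notin I$. Then
$$A_I^{(j)}(A_I^{(j)})^\top=\sum_e\eta_e^jM_eM_e^\top,$$
where $M_e$ consists of the columns of $A_I^{(j-1)}$ with $e_j=e$. We have $\|M_e\|\le|A^{(j-1)}|_{\{j\}}$.

For any fixed $\delta'>0$ and any $\omega'\to\infty$, Lemma 10 gives w.o.p.
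$$\|A_I^{(j)}\|^2\le\omega'\big(N^{\delta'}\rho\|A_I^{(j-1)}\|^2+|A^{(j-1)}|_{\{j\}}^2\big).$$
Indeed, the failure probability is at most $N^{2\ell}(eN^{-\delta'})^{\omega'}$. Applying this to every slice gives, for $J\subset\{j+1,\dots,\ell\}$,
$$|A^{(j)}|_J^2\le\omega'\big(N^{\delta'}\rho|A^{(j-1)}|_J^2+|A^{(j-1)}|^2_{J\cup\{j\}}\big).$$
By iteration,
$$\|A_I^{(\ell)}\|^2\le(\omega')^\ell\Big[(N^{\delta'}\rho)^\ell\|A_I\|^2+\sum_{J\ne\emptyset}(N^{\delta'}\rho)^{\ell-|J|}|A|_J^2\Big].$$
For small $\delta'$ and slowly growing $\omega'$, this is the required upper bound.

The same iteration gives $\rho^{\ell-j}|A^{(j-1)}|^2_{\{j\}}\prec\mu+|A|^2_{[\ell]}$. The lower tail in Lemma 10 gives w.o.p.
$$|A^{(j)}|^2\ge\tfrac\rho2|A^{(j-1)}|^2-N^{\delta'}|A^{(j-1)}|^2_{\{j\}}.$$
Iterating proves the lower bound with the constant $2^{-\ell}$.

To pass to a single $\eta$, take a colouring $\pi:\mathcal E\to[\ell]$. Let $A[\pi]$ retain the entries with $\pi(e_j)=j$ for all $j$. Its norms do not exceed those of $A$, and $\eta$ samples its coordinates independently. For uniform random $\pi$,
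$$A=\ell^\ell\,\mathrm E_\pi A[\pi],\qquad\mathrm E_\pi|A[\pi]|^2=\ell^{-\ell}|A|^2.$$
The lower bound follows by choosing one suitable $\pi$. The upper bound follows by convexity, after decreasing $\delta$ and $\omega$. By Fubini's theorem, the exceptional colourings have proportion at most $N^{-B}$ w.o.p. They are harmless because $\|(A[\pi]^\eta)_I\|\le\|A_I\|$ and $\rho\ge N^{-2}$. ∎

### B.2. Proof of Lemma 13

Replace $e^{i\Psi_1}$ by $\sum_{j<q}(i\Psi_1)^j/j!$, with $q$ fixed. By Lemma 11, the expected error is $O(N^{-q\gamma/2})$. The Taylor polynomial has degree at most $qL$, bounded coefficients, and at most $N^C$ monomials.

For each monomial $\xi_S$, average first over the signs in $\mathcal E'$. Since $|\cos x|\le e^{-(\sin^2x)/2}$,
$$\Big|\mathrm E\,\xi_Se^{i\Psi_0+i\sum v_e\xi_e}\Big|\le\mathrm E\prod_{e\in\mathcal E'\setminus S}|\cos v_e|\le e^{-(N^\gamma-qL)/2}+\mathrm P\Big(\sum_e\sin^2v_e<N^\gamma\Big).$$
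The right side is negligible, and $q$ is arbitrary. ∎

### B.3. Proof of Lemma 14

As in Section B.1, choose a partition $\mathcal E_1,\dots,\mathcal E_K$ such that the restriction $A'$ of $A$ to $\mathcal E_1\times\dots\times\mathcal E_K$ satisfies
$$a^2:=|A'|^2\ge K^{-K}N^{3\gamma}.$$
Take two independent copies $\xi^{j,0},\xi^{j,1}$ of the signs in each of the first $K-1$ classes. Applying the Cauchy–Schwarz inequality $K-1$ times gives
$$|\mathrm Ee^{i\Psi}|^{2^{K-1}}\le\mathrm Ee^{i\tilde\Psi},\qquad\tilde\Psi=\sum_{\alpha\in\{0,1\}^{K-1}}(-1)^{\alpha_1+\dots+\alpha_{K-1}}\Psi(\xi^{1,\alpha_1},\dots,\xi^{K-1,\alpha_{K-1}},\xi^K).$$

A monomial survives the alternating sum only if it meets each of the first $K-1$ classes. Hence
$$\tilde\Psi=\Psi_0+\sum_{e\in\mathcal E_K}v_e\xi_e^K+\Psi_1,$$
where $\Psi_0$ does not involve $\xi^K$ and $\Psi_1$ is the contribution of $\Psi_{>K}$. In particular, $\|\Psi_1\|_2^2\le4^KN^{-2\gamma}$. With $w^j=\xi^{j,0}-\xi^{j,1}$,
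$$v_e=\sum_{e_1,\dots,e_{K-1}}A'(e_1,\dots,e_{K-1},e)\,w^1_{e_1}\cdots w^{K-1}_{e_{K-1}}.$$
Put $\psi(x)=x^2-x^4/3\le\sin^2x$ and $Z=\sum_e\psi(v_e)$. By Lemma 13, it suffices to show that $Z\ge a^2$ w.o.p.

We have $\max_e\mathrm Ev_e^2\le2^K\epsilon_N^2$ and $\mathrm Ev_e^4\le C(\mathrm Ev_e^2)^2$. Therefore
$$\mathrm EZ=(2^{K-1}-o(1))a^2.$$

To bound the variance, fix $j<K$ and let $\mathbf J=(\partial v_e/\partial w^j_{e'})_{e,e'}$. In $\mathbf J\mathbf J^\top$, write $w^l(w^l)^\top=2I+V^l$ for $l\ne j,K$. The symmetric matrices $V^l$ are independent and centered. Their entries on and above the diagonal are uncorrelated and have bounded variance. Expanding in the $V^l$ gives
$$\mathrm E\|\mathbf J\mathbf J^\top\|_F^2\le C\sum_{I:\,K\in I,\ j\notin I}\|A_I'(A_I')^\top\|_F^2\le C\|A\|_*^2\,a^2\le Ca^2.$$
By Lemma 11,
$$\|\mathbf J\mathbf J^\top\|_F\prec a,\qquad|v|^2\prec a^2,\qquad\max_e|v_e|+\max_{e,e'}|\mathbf J_{ee'}|\prec1.$$

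Flipping one of the two signs at $e'\in\mathcal E_j$ changes $v$ by $\pm2\mathbf J_{\cdot e'}$. It therefore changes $Z$ by $\pm2(\mathbf J^\top\psi'(v))_{e'}$, with an error $\prec(\mathbf J^\top\mathbf J)_{e'e'}$. The sum of the squared changes is
$$\prec\|\mathbf J\mathbf J^\top\|_F\,|v|^2+\|\mathbf J\mathbf J^\top\|_F^2\prec a^3.$$
All these quantities are polynomially bounded, so the Poincaré inequality gives $\operatorname{Var}Z\le N^\delta a^3$ for every fixed $\delta>0$ and all large $N$. Since $Z$ has bounded degree, Lemma 11 yields $Z-\mathrm EZ\prec a^{3/2}$. As $a^2\ge cN^{3\gamma}$, we conclude that $Z\ge a^2$ w.o.p. ∎
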